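# Exact Hessian-based Generalization Guarantees for Fine-Tuning Arbitrary Models

Claude

*Autonomous unpublished manuscript*

## Abstract

The Hessian of the training loss and the distance from the pretrained weights are widely used to predict whether a fine-tuned model overfits. The usual guarantees rest on a Taylor expansion whose remainder grows with the model size, and flat minima that overfit are known. We show that both difficulties disappear when training is regularized toward a randomly perturbed copy of the pretrained weights. For any twice continuously differentiable objective, with high probability, every stationary point satisfies a generalization bound with two main terms: the log-determinant of the regularized training Hessian at that point, and a distance term. There is no Taylor remainder, Lipschitz constant, convexity assumption, or restriction on the architecture. We prove a matching lower bound for every Hessian spectrum and displacement, with the same leading constant. We also extend the guarantee to ReLU networks, including solutions at non-differentiable points, and to training with noisy labels.

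## 1 Introduction

A pretrained network usually has far more parameters than the target task has examples. One would therefore like to tell, by inspecting the fine-tuned weights, whether they have overfit. A long-standing proposal is to look at curvature, since a solution in a wide basin should generalize [13, 18]. Ju, Li and Zhang [15] developed this proposal for fine-tuning. They combine layer-wise Hessians with the distance from the pretrained weights, and find that the resulting measure tracks observed generalization gaps. They ask whether such guarantees extend to ReLU networks, to black-box models, and to the full Hessian.

The obstacle is the way the Hessian enters the analysis. One perturbs the trained weights, applies a PAC-Bayes bound, and expands the perturbed loss to second order. With $d$ parameters, noise of size $\sigma$ per coordinate has length about $\sigma\sqrt d$, so the expansion deteriorates as the model grows. The $O(n^{-3/4})$ remainder in [15] hides products of layer widths and spectral norms. For general models some dependence on size is unavoidable, because a minimizer can be exactly flat, lie near the initialization, and still overfit (Proposition 4).

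We put the noise in before training and make no expansion. Let $w_s$ be the pretrained weights, draw an *anchor* $w_0\sim\mathcal N(w_s,\sigma^2I)$, and minimize $G(w)+\frac\lambda2\|w-w_0\|^2$, where $G$ is the training objective. This problem may have exponentially many stationary points. However, each of them determines its anchor through the explicit formula
$$w_0=w+\lambda^{-1}\nabla G(w).$$
The Jacobian of this map is $I+H/\lambda$, where $H=\nabla^2G(w)$. Thus the Hessian at a solution measures exactly how much training compresses volume there.

Our main result is that, with high probability over $n$ training examples and the anchor, **every** stationary point satisfies
$$n\,\mathrm{kl}\big(\hat{\mathcal L}(w),\mathcal L(w)\big)\ \le\ \log\Big|\det\Big(I+\frac H\lambda\Big)\Big|+d\log\frac{\|w-w_s\|}{\|w_0-w_s\|}+\text{logarithmic terms}.\tag{1}$$
Here $\hat{\mathcal L}$ and $\mathcal L$ are the training and test errors of the deterministic model with weights $w$, and kl is the binary relative entropy. The right-hand side is computed from the training data at the single point $w$. Since $\|w_0-w_s\|^2\approx d\sigma^2$, the second term behaves like an increase in squared distance divided by $2\sigma^2$.

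We then show that (1) is exact. For every Hessian of a nondegenerate local minimum and every displacement, some smooth learning problem attains (1) up to an additive logarithm (Theorem 3). Together, the two results determine how much these measurements can guarantee for a black-box model.

Finally, we treat ReLU networks, layer-wise distance constraints, and noisy labels. Table 1 lists the curvature terms. These results answer the three questions of [15] for converged solutions with a random anchor. They do not cover early stopping, and we have not evaluated them numerically.

| Setting | Curvature term |
|---|---|
| Smooth model, distance penalty | $\log\lvert\det(I+H/\lambda)\rvert$ |
| Smooth model, layer-wise projection | $\log\lvert\det(I+PH)\rvert$ |
| ReLU model, distance penalty | $\log\lvert\det(I+H_T/\lambda)\rvert$, plus terms for the kinks |

*Table 1: Each bound adds the same distance term. The notation is defined in Section 2.*

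### 1.1 Related work

PAC-Bayes bounds connect flatness to the error of a randomly perturbed network [9, 24, 26]. Passing to the unperturbed network has required architectural norm bounds [21], lower bounds on ReLU pre-activations [20], an assumption on the population loss [12], or global smoothness with a dimension-dependent remainder [15, 27]. On the negative side, curvature can be changed by reparametrization [8], and flat minimizers can overfit [23, 25]. These examples do not concern stationary points for a random anchor.

The closest work is by Clerico et al. [7]. They combine a random initialization, a change of variables, and pointwise PAC-Bayes bounds [3, 5]. We use the same combination, and the density ratio in Theorem 1(i) appears in their results. Their bounds accumulate the Hessian along the whole trajectory, require invertible updates, and diverge as training converges to a nondegenerate minimum. Ours use only the endpoint and hold for all stationary points at once, whichever optimizer finds them.

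The determinant of $I+H/\lambda$ is familiar from MacKay's approximate Occam factor [18]. It appears as an exact Jacobian in objective perturbation for private convex learning [6] and in randomized maximum likelihood sampling [2]. Summing over preimages is the mechanism behind the Kac–Rice formula and the Alexandrov–Bakelman–Pucci estimate [4]. Kac–Rice calculations have been used to locate empirical minimizers under Gaussian data [1], whereas we allow any data distribution.

Distance penalties are standard in fine-tuning [17]. Hu, Li and Yu [14] analyze them under label noise in the kernel regime. Our noisy-label results use the loss correction of [16, 22].

**Organization.** Section 2 states the results and outlines the argument. Section 3 lists open questions. Appendix A contains the proofs.

## 2 Hessian-based Generalization Bounds at Stationary Points

### 2.1 Problem setup

The training set $S=(z_1,\dots,z_n)$ consists of $n\ge8$ independent samples from a distribution $\mathcal D$. A model with weights $w\in\mathbb R^d$ is evaluated by a loss $\ell(w,z)\in[0,1]$, such as the zero-one loss. Its empirical and expected values are $\hat{\mathcal L}(w)$ and $\mathcal L(w)$.

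Training uses an objective $G(w)$ that may depend on $S$ in any way, for example the average cross-entropy. It need not be bounded or equal to $\hat{\mathcal L}$. The anchor $w_0$ is drawn independently of $S$, and enters only through the penalty in
$$J(w)=G(w)+\frac\lambda2\|w-w_0\|^2 .$$
A *stationary point* is a zero of $\nabla J$.

Unless stated otherwise, $w_0=w_s+\xi$ with $\xi\sim\mathcal N(0,\sigma^2I)$. The parameters $w_s$, $\sigma>0$ and $\lambda>0$ are fixed in advance, and a union bound allows tuning over a grid. Taking $w_s=0$ gives training from a Gaussian initialization with weight decay toward that initialization.

**Notations.** Let $\mathrm{kl}(q,p)=q\log\frac qp+(1-q)\log\frac{1-q}{1-p}$. Recall that $\mathrm{kl}(q,p)\le b$ implies $p\le q+\sqrt{2qb}+2b$. We write $H=\nabla^2G(w)$ and $v=w-w_0$. For $\delta\in(0,1)$, define
$$\Delta(w)=d\log\frac{\|w-w_s\|}{\|w_0-w_s\|},\qquad r_\delta(w)=\log\frac{12\sqrt n\,(|\Delta(w)|+3)^2}{\delta}.$$

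### 2.2 Generalization bounds for smooth models

**Theorem 1.** *Suppose $G$ is twice continuously differentiable on an open subset of $\mathbb R^d$.*

*(i) If $w_0$ has any positive density $\rho$, then with probability at least $1-\delta$, every stationary point satisfies*
$$n\,\mathrm{kl}\big(\hat{\mathcal L}(w),\mathcal L(w)\big)\le\log\big|\det(I+H/\lambda)\big|+\log\frac{\rho(w_0)}{\rho(w)}+\log\frac{2\sqrt n}{\delta}.$$

*(ii) For the Gaussian anchor, with probability at least $1-\delta$, every stationary point satisfies*
$$n\,\mathrm{kl}\big(\hat{\mathcal L}(w),\mathcal L(w)\big)\le\log\big|\det(I+H/\lambda)\big|+\Delta(w)+r_\delta(w).\tag{2}$$

There is no charge for the number of stationary points. Part (i) also applies without injected noise when pretraining supplies the randomness. For example, if the pretrained weights $w_0$ are sampled from a density proportional to $e^{-U}$, the distance term is $U(w)-U(w_0)$, the increase in the pretraining energy.

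**Corollary 2.** *Each of the following holds with probability at least $1-\delta$.*

*(a) If $\lambda=1/(n\sigma^2)$, every local minimizer of $J$ satisfies*
$$\mathrm{kl}\big(\hat{\mathcal L}(w),\mathcal L(w)\big)\le\sigma^2\operatorname{tr}H+\frac{\|v\|^2+2\langle v,\xi\rangle}{2n\sigma^2}+\frac1n\log\frac{2\sqrt n}\delta.\tag{3}$$

*(b) If $w_s=0$ and $G(aw)=G(w)$ for all $a>0$, every stationary point satisfies*
$$n\,\mathrm{kl}\big(\hat{\mathcal L}(w),\mathcal L(w)\big)\le\log\big|\det(I+H/\lambda)\big|+\log\frac{2\sqrt n}\delta.$$

Part (a) gives the tradeoff between trace and distance sought in [15, 27], with no remainder. When $\sigma^2\operatorname{tr}H$ and $\|v\|^2/(2n\sigma^2)$ balance, their sum is $\sqrt{2\operatorname{tr}H\,\|v\|^2/n}$. The cross term $\langle v,\xi\rangle$ is observable, and Theorem 3 shows that it cannot be dropped in general. Part (b) says that for scale-invariant models, such as fully normalized networks, the Hessian alone suffices.

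**Example.** If $G$ is convex on $\mathbb R^d$, the solution is a Lipschitz function of $w_0$ with Jacobian $(I+H/\lambda)^{-1}$. Gaussian integration by parts gives
$$\mathbb E\langle v,\xi\rangle=\sigma^2\,\mathbb E\operatorname{tr}\big[(I+H/\lambda)^{-1}-I\big]\le0.$$
Now take logistic regression with $\|x\|\le1$, $w_s=0$, $\sigma=1$ and $\lambda=1/n$, and suppose a unit vector $u$ separates the data with margin $\gamma\le1$. The second derivative of the logistic loss is at most its value, so $\operatorname{tr}H+\|v\|^2/(2n)\le J(w)\le J(w_0+su)$ for every $s>0$. The last quantity has mean at most $e^{1/2-s\gamma}+s^2/(2n)$. With $s=\gamma^{-1}\log n$ and fixed $\delta$, the right-hand side of (3) has mean $O(\log^2n/(\gamma^2n))$. This is the usual margin rate, in every dimension.

### 2.3 Matching lower bounds

Given $\|w_0-w_s\|$, the triangle formed by $w_s$, $w_0$ and $w$ is described by a ratio of lengths and an angle. We show that (2) is attained for every choice of these and of the Hessian.

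**Theorem 3.** *Fix an even $d$, a sample size $n$, and $\sigma,\lambda>0$. Fix a symmetric matrix $H$ with $I+H/\lambda\succ0$, a ratio $\kappa>0$, an angle $\theta\in[0,\pi]$, and a tolerance $\eta\in(0,1)$. Let $0\le q<p<1$, with $nq$ an integer, satisfy*
$$n\,\mathrm{kl}(q,p)\le\log\det(I+H/\lambda)+d\log\kappa-\log\big(12(n+1)\big).\tag{4}$$
*There are a distribution $\mathcal D$ and a loss $\ell\in[0,1]$, infinitely differentiable in $w$, with the following property. For $G=\hat{\mathcal L}$, with probability at least $0.99$, the objective $J$ has a strict local minimizer $w$ such that:*

1. *For every $z$, the function $\ell(\cdot,z)$ is quadratic near $w$, with Hessian $H$.*
2. *$|\Delta(w)-d\log\kappa|\le\eta$, and the angle between $w-w_s$ and $w_0-w_s$ is within $\eta$ of $\theta$.*
3. *$|\hat{\mathcal L}(w)-q|\le\eta$ and $|\mathcal L(w)-p|\le\eta$.*

Thus, over all smooth losses and their local minimizers, neither coefficient in (2) can be improved. This remains true when the population Hessian is known and all higher derivatives vanish at the solution.

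The noise in the anchor is also necessary, even for global minimizers of uniformly smooth losses. The following is a variant of the constructions in [11, 23].

**Proposition 4.** *Let $d=16n$, $0<\lambda\le1/n$, and $0\le\sigma\le1/(300\sqrt n)$. There are a distribution and a smooth loss in $[0,1]$, whose derivatives of each order are bounded in operator norm independently of $n$, such that the following holds for $G=\hat{\mathcal L}$ with probability at least $0.99$. Every global minimizer of $J$ satisfies*
$$\|v\|=1,\qquad\nabla^2\ell(w,z)=0\ \text{ for all }z,\qquad\mathcal L(w)-\hat{\mathcal L}(w)\ge\tfrac14.$$

The scale $\sigma\approx\|v\|/\sqrt n$ is also where the distance term in (3) stops being informative.

### 2.4 Incorporating ReLU activations

Ju, Li and Zhang [15] suggest handling ReLU through a smoothed analysis in which non-differentiable states are rare. Such states are not rare at minimizers. For $G(w)=\max(w,0)$, the minimizer of $J$ is the kink whenever $0\le w_0\le1/\lambda$. We follow their suggestion of smoothed analysis, but account for the kinks explicitly.

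Suppose computing $G$ involves $M$ ReLU *sites*, one for each neuron and training example, listed in order of evaluation:
$$u_a=\psi_a(w,h_1,\dots,h_{a-1}),\qquad h_a=\max(u_a-\zeta_a,0),\qquad G=\psi(w,h_1,\dots,h_M).$$
The functions $\psi_a$ and $\psi$ are twice continuously differentiable and may depend on $S$. This covers convolutions, skip connections, and attention.

The thresholds $\zeta_a$ are drawn once, independently of each other and of $(S,w_0)$, from a positive density $\varphi$ such as an arbitrarily narrow Gaussian. They are used only in training. The loss $\ell$ evaluates the ordinary network with zero thresholds.

For $t\in\mathbb R^M$, the *gated* computation uses $h_a=t_a(u_a-\zeta_a)$ instead. We call $(w,t)$ a *stationary pair* if:

- $t\in[0,1]^M$, and $t_a=\mathbf 1[u_a>\zeta_a]$ whenever $u_a\ne\zeta_a$;
- the gated objective satisfies $\nabla_wG+\lambda(w-w_0)=0$.

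All derivatives below are taken in the gated computation with $t$ fixed. Let $\beta_a$ be the derivative of $G$ with respect to an additive perturbation of $h_a$, that is, the backpropagated signal. Let $A=\{a:u_a=\zeta_a\}$ be the set of active kinks, and let $T$ be the subspace orthogonal to $\nabla_wu_a$ for all $a\in A$. Write $H_T$ for the restriction of the quadratic form $H=\nabla_w^2G$ to $T$.

**Theorem 5.** *Every local minimizer of $J$ belongs to a stationary pair. For any fixed $c>0$, with probability at least $1-\delta$, every stationary pair satisfies*
$$n\,\mathrm{kl}\big(\hat{\mathcal L}(w),\mathcal L(w)\big)\le\mathcal R(w,t)+\Delta(w)+r_\delta(w),\tag{5}$$
*where*
$$\mathcal R(w,t)=\log\big|\det(I+H_T/\lambda)\big|+\frac c\lambda\sum_{a=1}^M\varphi(u_a)\|\nabla_wu_a\|^2+\sum_{a\in A}\log\frac{|\beta_a|}{c}.$$

The middle term plays the role of the trace of the singular part of the Hessian. The Dirac mass at each kink is replaced by the density $\varphi$, and its coefficient $\beta_a$ by $c$. The last sum is nonpositive when $|\beta_a|\le c$ on $A$. No lower bound on the pre-activations is needed.

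### 2.5 Layer-wise constraints and noisy labels

The algorithm of [15] replaces the penalty by constraints $\|w_i-w_{0,i}\|\le\alpha_i$ on the layers. Consider first-order stationary points of this constrained problem for a smooth $G$, at which every layer gradient $g_i=\nabla_iG(w)$ is nonzero. Theorem 1 holds for all such points with $I+H/\lambda$ replaced by $I+PH$, where $P$ is block diagonal with blocks
$$P_i=\frac{\alpha_i}{\|g_i\|}\Big(I-\frac{g_ig_i^\top}{\|g_i\|^2}\Big).$$

Now suppose the examples $(x,y,\tilde y)$ are independent and identically distributed, and training sees the noisy label $\tilde y$ in place of $y$. Let $\mathcal K_\delta(w)$ denote the right-hand side of (2), of its constrained version, or of (5), according to the training method.

**Theorem 6.** *Each statement holds with probability at least $1-\delta$, simultaneously for all solutions of the chosen type.*

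*(a) Suppose $\Pr[\tilde y=j\mid x,y]=F_{y,j}$ for an invertible matrix $F$. Let $B=\max_i\sum_j|(F^{-1})_{i,j}|$, and let $\bar{\mathcal L}(w)$ be the training average of $\sum_j(F^{-1})_{\tilde y,j}\,\ell(w,(x,j))$. Then the clean loss satisfies*
$$\mathcal L(w)\le\bar{\mathcal L}(w)+B\sqrt{\mathcal K_\delta(w)/(2n)}.$$

*(b) Suppose only that $\Pr[\tilde y=y\mid x,y]\ge\Pr[\tilde y=j\mid x,y]+\gamma$ for all $j\ne y$, where $0<\gamma\le1$. Let $\operatorname{err}(w)$ be the clean test error, $\widetilde{\operatorname{err}}(w)$ the training error on the noisy labels, and $\hat\eta$ the fraction of corrupted training labels. Then*
$$\frac{\gamma^2}4\operatorname{err}(w)+\frac\gamma2\big(\hat\eta-\widetilde{\operatorname{err}}(w)\big)\le\frac{\mathcal K_\delta(w)}n.$$

In (b), the noise may be unknown and may depend on $x$. A solution that fits the noisy labels at least as well as the clean labels do has test error at most $4\mathcal K_\delta/(\gamma^2n)$. Conversely, fitting every noisy label forces $\mathcal K_\delta\ge\gamma\hat\eta n/2$, so memorization must show up in the curvature or the distance.

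### 2.6 Proof overview

The upper bounds rest on a weighted form of the Kac–Rice argument.

**Lemma 7.** *Let $\Omega\subseteq\mathbb R^m$ be open, let $\Phi:\Omega\to\mathbb R^m$ be continuously differentiable, and let $Y$ have a positive density $\rho$. Almost surely, $\Phi^{-1}(Y)$ avoids the critical points of $\Phi$ and any fixed set of measure zero. For every Borel function $g\ge0$,*
$$\mathbb E\sum_{x\in\Phi^{-1}(Y)}\frac{g(x)}{\rho(Y)\,|\det\nabla\Phi(x)|}\le\int_\Omega g(x)\,dx.$$

We apply this to the map from a solution to its anchor, with $g$ equal to a prior density times $e^{n\,\mathrm{kl}}$. A fixed weight vector rarely overfits, so the integral is small on average over $S$. Every summand is then small, which is why the bound holds at all stationary points together.

For ReLU models, an active kink removes one degree of freedom from $w$ but frees one gate. We enlarge the map so that it recovers both the anchor and the active thresholds. A distribution over active sets, generated along the forward pass, pays for the choice of $A$.

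For the lower bound, we divide the weight space into small cubes that behave as independent classifiers. We arrange that the expected number of cubes containing a local minimizer is $\frac12\kappa^d\det(I+H/\lambda)$. Among that many independent classifiers, one overfits by the amount in (4).

## 3 Conclusion

With a random anchor, the Hessian at a converged solution and its displacement control generalization for every smooth model. The resulting formula is optimal up to an additive logarithm, and the argument extends to ReLU models and noisy labels.

Two questions remain. First, the losses in Theorem 3 vary on very small scales, so particular architectures may admit better bounds. Second, Theorem 5 does not exploit cancellation between convex and concave kinks, and we do not know whether it is sharp.

## Appendix A. Proofs

All functions are assumed jointly Borel in their arguments, and probability spaces are completed. Events asserting the existence of a stationary point are projections of Borel sets, so they are measurable. We use two known results.

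**Area formula** [10, §3.2]. If $\Phi:\Omega\to\mathbb R^m$ is continuously differentiable on an open set $\Omega\subseteq\mathbb R^m$ and $f\ge0$ is Borel, then
$$\int_\Omega f(x)\,|\det\nabla\Phi(x)|\,dx=\int_{\mathbb R^m}\sum_{x\in\Phi^{-1}(y)}f(x)\,dy.\tag{6}$$

**Maurer's inequality** [19]. If $\bar X$ is the average of $n\ge8$ independent, identically distributed variables in $[0,1]$, then $\mathbb E\,e^{n\,\mathrm{kl}(\bar X,\mathbb E\bar X)}\le2\sqrt n$.

Call $\Psi_S(w)$ a *score* if $\mathbb E_S\,e^{\Psi_S(w)}\le2\sqrt n$ for every fixed $w$. By Maurer's inequality, $n\,\mathrm{kl}(\hat{\mathcal L}(w),\mathcal L(w))$ is a score. We prove Theorems 1 and 5 with an arbitrary score on the left-hand side.

### A.1 Proof of Theorem 1

Let $\pi$ be a positive probability density that depends on neither $S$ nor $w_0$. The stationary points are the solutions of $\Phi(w)=w_0$, where $\Phi(w)=w+\lambda^{-1}\nabla G(w)$.

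Condition on $S$ and apply Lemma 7 with $Y=w_0$ and $g=\pi e^{\Psi_S}$. Averaging over $S$ gives
$$\mathbb E\sum_{w:\,\Phi(w)=w_0}\frac{\pi(w)\,e^{\Psi_S(w)}}{\rho(w_0)\,|\det\nabla\Phi(w)|}\le\int\pi(w)\,\mathbb E_S\,e^{\Psi_S(w)}\,dw\le2\sqrt n.$$
By Markov's inequality, the sum is at most $2\sqrt n/\delta$ with probability at least $1-\delta$. Each summand then obeys the same bound, so
$$\Psi_S(w)\le\log|\det\nabla\Phi(w)|+\log\frac{\rho(w_0)}{\pi(w)}+\log\frac{2\sqrt n}\delta.\tag{7}$$
Since $\nabla\Phi=I+H/\lambda$, taking $\pi=\rho$ proves (i).

For (ii), let $\pi_j$ be the density of $\mathcal N(w_s,e^{2j/d}\sigma^2I)$ for $j\in\mathbb Z$. The weights $a_j=1/(2(|j|+1)(|j|+2))$ sum to $3/4$, so $\pi=\frac43\sum_ja_j\pi_j$ is a probability density.

By Lemma 7, almost surely no stationary point equals $w_s$. For $w\ne w_s$, set $j=\lceil\Delta(w)\rceil$. Then $e^{-j/d}\|w-w_s\|\le\|w_0-w_s\|$, which gives $\pi_j(w)\ge e^{-j}\rho(w_0)$. Therefore
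$$\frac{\rho(w_0)}{\pi(w)}\le\frac{e^j}{a_j}\le6\,e^{\Delta(w)}\big(|\Delta(w)|+3\big)^2.\tag{8}$$
Substituting (8) into (7) proves (ii).

For the constrained problem of Section 2.5, first-order stationarity with $g_i\ne0$ means $w_i=w_{0,i}-\alpha_ig_i/\|g_i\|$. On the open set where all $g_i\ne0$, define $\Phi(w)_i=w_i+\alpha_ig_i/\|g_i\|$. Its Jacobian is $I+PH$, and the same proof applies. ∎

### A.2 Proof of Corollary 2

For the Gaussian density,
$$\log\frac{\rho(w_0)}{\rho(w)}=\frac{\|w-w_s\|^2-\|w_0-w_s\|^2}{2\sigma^2}=\frac{\|v\|^2+2\langle v,\xi\rangle}{2\sigma^2}.$$
At a local minimizer, $I+H/\lambda\succeq0$. Applying $\log(1+x)\le x$ to the eigenvalues gives $\log\det(I+H/\lambda)\le\operatorname{tr}H/\lambda$. Part (a) now follows from Theorem 1(i).

For (b), differentiating $G(aw)=G(w)$ at $a=1$ gives $\langle\nabla G(w),w\rangle=0$. Hence $\|w_0\|^2=\|w\|^2+\lambda^{-2}\|\nabla G(w)\|^2\ge\|w\|^2$, and the density ratio is at most one. ∎

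### A.3 Proof of Theorem 3

Translate so that $w_s=0$. Put $V=I+H/\lambda$ and $K=\log\det V+d\log\kappa$. Since $d$ is even, there is a rotation $O$ that turns every vector through the angle $\theta$. Let $R=\kappa^{-1}O$. Choose $0<r_1<r_2$ so that $r_1\le\|w_0\|\le r_2$ with probability at least $0.995$.

*The loss.* Tile $\mathbb R^d$ by cubes of side $\varepsilon$, and let $\mathcal Q$ be the finite family of cubes meeting the ball of radius $\kappa r_2+1$. For $Q\in\mathcal Q$, let $c_Q$ be its center. Let $C$ be the open cube centered at zero with volume $\varepsilon^d/2$. Choose a smooth function $\chi_Q:\mathbb R^d\to[0,1]$ that equals one on $c_Q+C$ and is supported in the interior of $Q$.

Given points $y_Q\in Q$, define
$$f_Q(w)=\lambda\langle Ry_Q-c_Q,\,w-c_Q\rangle+\tfrac12(w-c_Q)^\top H(w-c_Q).$$
For small $\varepsilon$, we have $|f_Q|\le\eta/2$ on $Q$, uniformly over $Q$ and $y_Q$. An example is a vector $z\in\{0,1\}^{\mathcal Q}$ with independent Bernoulli$(p)$ coordinates, and
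$$\ell(w,z)=1-\sum_Q\chi_Q(w)+\sum_Q\chi_Q(w)\Big(\frac\eta2+(1-\eta)z_Q+f_Q(w)\Big).$$
This loss is smooth and takes values in $[0,1]$. On each $c_Q+C$ it is quadratic with Hessian $H$.

*The minimizers.* For $w\in c_Q+C$,
$$w+\lambda^{-1}\nabla\hat{\mathcal L}(w)=Ry_Q+V(w-c_Q).$$
So $c_Q+C$ contains a stationary point exactly when $y_Q$ lies in the set $E=R^{-1}(w_0-VC)$. Such a point is a strict local minimizer because $V\succ0$. The volume of $E$ is $e^K\varepsilon^d/2$. If $\|w_0\|\le r_2$ and $\varepsilon$ is small, the cubes of $\mathcal Q$ cover $E$.

*One of them overfits.* Draw the points $y_Q$ independently and uniformly from their cubes. For fixed $w_0$ with $r_1\le\|w_0\|\le r_2$,
$$\sum_Q\Pr[y_Q\in E]=e^K/2.$$
For each $Q$, the probability that exactly $nq$ training examples have $z_Q=1$ is
$$\binom n{nq}q^{nq}(1-q)^{n-nq}\,e^{-n\,\mathrm{kl}(q,p)}\ge\frac{e^{-n\,\mathrm{kl}(q,p)}}{n+1},$$
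because $nq$ is a mode of the Binomial$(n,q)$ distribution. These events are independent across $Q$ and independent of the points $y_Q$. By (4), the probability that no cube satisfies both conditions is at most
$$\exp\Big(-\frac{e^{K-n\,\mathrm{kl}(q,p)}}{2(n+1)}\Big)\le e^{-6}.$$
Thus the probability of success is at least $0.995(1-e^{-6})>0.99$. By averaging, some fixed choice of the points $y_Q$ achieves this probability over $(S,w_0)$ alone.

The resulting minimizer satisfies properties 1 and 3 by the definition of $\ell$. It lies in the same cube as a point $y_Q\in E$, so $\|w-R^{-1}w_0\|=O(\varepsilon)$ uniformly. Since $\|w_0\|\ge r_1$, property 2 holds for sufficiently small $\varepsilon$. ∎

### A.4 Proof of Proposition 4

Take $w_s=0$. The Gilbert–Varshamov bound gives $N\ge e^{d/8}$ vectors $c_j\in\{\pm d^{-1/2}\}^d$ at pairwise distance at least one. Fix a smooth function $b:\mathbb R\to[0,1]$ that equals one on $(-\infty,1/16]$ and zero on $[1/4,\infty)$. Let $z$ be uniform on $\{0,1\}^N$, and set
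$$\ell(w,z)=1-\sum_jz_j\,b(\|w-c_j\|^2)\,a_j(w),\qquad a_j(w)=\tfrac34+\lambda\langle c_j,w-c_j\rangle.$$
The open balls of radius $1/2$ around the $c_j$ are disjoint, and $a_j\in[1/2,1]$ on the $j$-th ball. Hence $\ell\in[0,1]$, and its derivatives are bounded as claimed.

By Markov's inequality, $\|w_0\|\le1/5$ with probability at least $0.995$. Let $\bar z_j$ be the training average of coordinate $j$. Some $j$ has $\bar z_j=1$ with probability at least $1-\exp(-N2^{-n})\ge0.995$. Assume both events.

Outside the balls, $J\ge1$. On the $j$-th ball,
$$J(w)=\frac14+\frac\lambda2-\lambda\langle c_j,w_0\rangle+\frac\lambda2\|w-w_0-c_j\|^2+\big(1-\bar z_j\,b(\|w-c_j\|^2)\big)a_j(w).$$
If $\bar z_j=1$, the unique minimizer on this ball is $w_0+c_j$, with value at most $\frac14+\frac\lambda2+\frac\lambda5$. If $\bar z_j<1$, then $J\ge\frac14+\frac\lambda2-\frac\lambda5+\frac1{2n}$ on the ball, which is strictly larger.

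So every global minimizer has the form $w_0+c_j$ with $\bar z_j=1$. Each $\ell(\cdot,z)$ is affine near this point, and $\mathcal L(w)-\hat{\mathcal L}(w)=a_j(w)/2\ge1/4$. ∎

### A.5 Proof of Theorem 5

*Step 1: local minimizers give stationary pairs.* Replace $\max(s,0)$ by $m_k(s)=\frac12(s+\sqrt{s^2+k^{-2}})$. The resulting objectives $J_k$ converge locally uniformly to $J$. If $w$ is a local minimizer of $J$, the minimizers $w_k$ of $J_k(w')+\|w'-w\|^2$ over a small closed ball around $w$ converge to $w$. For large $k$ they are interior, so $\nabla J_k(w_k)\to0$.

The slopes $m_k'$ at the sites lie in $[0,1]$, so along a subsequence they converge to some $t\in[0,1]^M$. Wherever $u_a\ne\zeta_a$, the limit is $\mathbf 1[u_a>\zeta_a]$. Passing to the limit in the chain rule shows that $(w,t)$ is a stationary pair.

*Step 2: the map for a fixed active set.* Fix $S$, a set $A$ of size $m$, and the thresholds $\zeta_{A^c}$. Run the *clamped* computation, which sets $h_a=0$ for $a\in A$ and uses the true ReLU elsewhere. Let $Z(w)\in\mathbb R^A$ collect its pre-activations on $A$. Let $\Omega_A$ be the open set of $w$ for which $u_b\ne\zeta_b$ for all $b\notin A$ in this computation.

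On $\Omega_A$, the gates $t_b=\mathbf 1[u_b>\zeta_b]$ for $b\notin A$ are locally constant, and $Z$ is twice continuously differentiable. When $\zeta_A=Z(w)$, the gated computation agrees with the clamped one at $w$, for every $t_A$. On $\Omega_A\times\mathbb R^A$, define
$$\Phi_A(w,t_A)=\Big(w+\lambda^{-1}\nabla_wG(w,t,\zeta)\big|_{\zeta_A=Z(w)},\ Z(w)\Big).$$
This map is continuously differentiable and does not depend on the random pair $(w_0,\zeta_A)$. Every stationary pair with active set $A$ solves $\Phi_A(w,t_A)=(w_0,\zeta_A)$.

*Step 3: the Jacobian.* Let $N$ and $N_0$ be the $d\times m$ matrices with columns $\nabla_wu_a$ and $\nabla Z_a$, for $a\in A$. Differentiate the identity $u_a(w,t,\zeta)|_{\zeta_A=Z(w)}=Z_a(w)$. Since $u_a$ depends only on earlier thresholds, we obtain $N=N_0U$ for a triangular matrix $U$ with unit diagonal.

Next, $\partial G/\partial t_a=\beta_a(u_a-\zeta_a)$. At an active site this gives $\partial_{t_a}\nabla_wG=\beta_a\nabla_wu_a$. Therefore, for some $d\times m$ matrix $X$,
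$$\nabla\Phi_A=\begin{pmatrix}I+H/\lambda+XN_0^\top&N\operatorname{diag}(\beta_A)/\lambda\\ N_0^\top&0\end{pmatrix}.$$
Row operations remove $XN_0^\top$. The determinant vanishes unless $N$ has rank $m$. In that case, an orthonormal basis adapted to $T\oplus T^\perp$ gives
$$|\det\nabla\Phi_A|=\big|\det(I+H_T/\lambda)\big|\,\det(N^\top N)\prod_{a\in A}\frac{|\beta_a|}\lambda .$$
By Hadamard's inequality,
$$|\det\nabla\Phi_A|\le\big|\det(I+H_T/\lambda)\big|\prod_{a\in A}\frac{|\beta_a|\,\|\nabla_wu_a\|^2}\lambda.\tag{9}$$

*Step 4: a distribution over active sets.* With $\zeta_A=Z(w)$, define
$$p_a=\frac c\lambda\,\varphi(u_a)\|\nabla_wu_a\|^2,\qquad\omega_A=\prod_{a\in A}p_a\prod_{a=1}^M\frac1{1+p_a}.$$
We claim that for every $S$ and $w$,
$$\sum_A\mathbb E_{\zeta_{A^c}}\int_{[0,1]^A}\omega_A\,dt_A=1.\tag{10}$$
To see this, generate the sites in order. The earlier gates and thresholds determine $u_a$ and $\nabla_wu_a$, and hence $p_a$.

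- With probability $p_a/(1+p_a)$, put $a$ in $A$, set $\zeta_a=u_a$, and draw $t_a$ uniformly from $[0,1]$.
- Otherwise, draw $\zeta_a$ from $\varphi$ and set $t_a=\mathbf 1[u_a>\zeta_a]$.

The left-hand side of (10) is the total probability of this process.

*Step 5: summation.* Let $\pi$ be the mixture from Section A.1. Apply Lemma 7 to $\Phi_A$ with $Y=(w_0,\zeta_A)$ and
$$g(w,t_A)=\pi(w)\,e^{\Psi_S(w)}\,\omega_A\,\mathbf 1\big[t_A\in[0,1]^A\big].$$
Almost surely every solution is nondegenerate and has $w\ne w_s$, so all the logarithms in (5) are finite. At a solution, the density of $Y$ equals $\rho(w_0)\prod_{a\in A}\varphi(u_a)$. By (9) and $1+p_a\le e^{p_a}$, the corresponding summand is at least
$$\frac{\pi(w)\,e^{\Psi_S(w)}}{\rho(w_0)\,|\det(I+H_T/\lambda)|}\ e^{-\sum_ap_a}\prod_{a\in A}\frac c{|\beta_a|}=\frac{\pi(w)}{\rho(w_0)}\,e^{\Psi_S(w)-\mathcal R(w,t)}.$$
Average over $\zeta_{A^c}$, sum over $A$ using (10), and then average over $S$. Since $\Psi_S$ does not depend on the thresholds,
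$$\mathbb E\sum_{\text{stationary }(w,t)}\frac{\pi(w)}{\rho(w_0)}\,e^{\Psi_S(w)-\mathcal R(w,t)}\le2\sqrt n.$$
Markov's inequality and (8) give (5). ∎

### A.6 Proof of Theorem 6

(a) Given $(x,y)$, the corrected loss has mean $\ell(w,(x,y))$, because $FF^{-1}=I$. The rows of $F^{-1}$ sum to one, so the corrected loss lies in $[(1-B)/2,(1+B)/2]$. Rescale it to $[0,1]$ and use the corresponding kl score. Pinsker's inequality $\mathrm{kl}(q,p)\ge2(p-q)^2$ gives the claim.

(b) Fix $w$, let $\hat y$ be its prediction on $x$, and put $X=\mathbf 1[\hat y\ne\tilde y]-\mathbf 1[y\ne\tilde y]$. If $\hat y=y$, then $X=0$. Otherwise $|X|\le1$ and $\mathbb E[X\mid x,y]\ge\gamma$. Using $e^s\le1+s+s^2$ for $|s|\le1$,
$$\mathbb E\,e^{-\gamma X/2}\le1-\frac{\gamma^2}4\operatorname{err}(w)\le e^{-\gamma^2\operatorname{err}(w)/4}.$$
The training average of $X$ is $\widetilde{\operatorname{err}}(w)-\hat\eta$. By independence,
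$$\Psi_S(w)=n\Big(\frac{\gamma^2}4\operatorname{err}(w)+\frac\gamma2\big(\hat\eta-\widetilde{\operatorname{err}}(w)\big)\Big)$$
satisfies $\mathbb E_S\,e^{\Psi_S(w)}\le1$. It is therefore a score, and the claim follows from Sections A.1 and A.5. ∎

### A.7 Proof of Lemma 7

Apply (6) with $f$ equal to the indicator of the critical set, or of a Borel set of measure zero. The left-hand side vanishes, so almost every $y$ has no preimage in that set. Since $Y$ has a density, the first assertion follows.

Now take $f=g/|\det\nabla\Phi|$ outside the critical set and $f=0$ on it. Then
$$\mathbb E\sum_{x\in\Phi^{-1}(Y)}\frac{f(x)}{\rho(Y)}=\int_{\mathbb R^m}\sum_{x\in\Phi^{-1}(y)}f(x)\,dy=\int_{\{\det\nabla\Phi\ne0\}}g(x)\,dx\le\int_\Omega g(x)\,dx.\qquad∎$$
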